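\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\be}{\mathbf e}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Per}{Per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
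\numberwithin{equation}{section}

\begin{document}

\title[A roughness threshold for a Stokes-Lam\'e system]{Boundary regularity for a damped Stokes-Lam\'e system: a roughness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Stokes-Lam\'e system with a dissipative transmission condition on a smooth interface, the part of the fluid trace generated by the interface stress is known to be $L^p$ in time, with values in $L^2$, for all finite $p$. We study the endpoint $p=\infty$ on interfaces which separate two uniform domains of $\RR^d$, $d=2,3$. The surface measure is replaced by a measure that gives mass comparable to $r^{d-1}h(r)$ to balls of radius $r$. If $h\equiv1$, as for smooth or Lipschitz interfaces, the best $L^p$ constant grows exactly like $\sqrt p$, and the singular estimate of boundary control theory fails. If $h(r)=r^\alpha$ with $0<\alpha<1$, the same part of the trace is H\"older continuous with optimal exponent $\alpha$, and the singular estimate holds in the energy space. For $h(r)=(1+|\log r|)^{-\beta}$ the endpoint fails when $\beta<1/3$ and holds when $\beta>1/3$. Snowflakes realize all these cases.
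\end{abstract}

\maketitle

\section{Introduction}

We study a linear fluid-structure interaction (FSI) in which an elastic body is immersed in a Stokes fluid. The interface $\Gamma$ is fixed, and the two media are coupled by a dissipative transmission condition; see \eqref{e:pde} below. For smooth $\Gamma$ and data of finite energy, Bucci \cite{B} split the fluid velocity as $u=u_1+u_2$, where $u_1$ is a free Stokes flow and $u_2$ is generated by the interface stress. She proved that
\begin{equation}\label{e:bucci}
u_2|_\Gamma\in L^p(0,T;L^2(\Gamma))\qquad\text{for every } p<\infty .
\end{equation}

The missing endpoint matters in control theory. Write the system, driven by an interface force $g$, as $y'=\cA y+\cB g$. Then \eqref{e:bucci} with $p=\infty$ would give the \emph{singular estimate} $\|e^{t\cA}\cB\|\le Ct^{-1/4}$ in the energy space. This in turn gives a bounded feedback gain for costs which penalize the full energy. Lacking it, one resorts to the theory of Acquistapace, Bucci and Lasiecka \cite{ABL05,ABL13}, which provides a densely defined gain.

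Our purpose is to find out how far \eqref{e:bucci} can be improved. The answer depends on the roughness of $\Gamma$, and roughness helps. In the setting of \cite{B} the best constant in \eqref{e:bucci} is of exact order $\sqrt p$, and $e^{t\cA}\cB$ is unbounded for all small $t$. The weak form of the system also makes sense on a fractal interface, with Hausdorff measure in place of surface measure. On an Ahlfors regular interface of dimension $D\in(d-1,d)$ between two uniform domains, $u_2|_\Gamma$ is H\"older continuous in time, with optimal exponent $D-d+1$. For the von Koch snowflake this is $\log4/\log3-1$. The H\"older continuity is due to the dissipation: it is lost in the undamped model.

The transition takes place among interfaces of dimension $d-1$. If balls of radius $r$ have measure comparable to $r^{d-1}|\log r|^{-\beta}$, the endpoint fails for $\beta<1/3$ and holds for $\beta>1/3$, whatever the shape of the two uniform domains.

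The exponent $1/3$ arises as follows. Let balls of radius $r$ have measure about $r^{d-1}h(r)$. A signal of duration $r$ involves a viscous layer of width $\sqrt r$ and an elastic layer of width $r$. These contribute factors $h(\sqrt r)$ and $h(r)^{1/2}$ to the trace. Different scales add in square, which leads to $\int h(r)^3\,dr/r$. For the lower bound we superpose elastic waves of many wavelengths which reach $\Gamma$ at the same instant. The waves are built inside the solid, so no description of their reflection at the rough boundary is needed.

\subsection{Bibliographical notes}
The variational treatment of the undamped FSI goes back to Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{BGLT}. For that model, Lasiecka and Tuffaha \cite{LTu} obtained a singular estimate in a norm weaker than the energy norm, and Bucci and Lasiecka \cite{BL10,BL11} proved the analogue of \eqref{e:bucci}. The absence of a singular estimate at the energy level is discussed in \cite[Remark~2.8]{BL10} and in \cite{B}, but the estimates proved there are upper bounds. The closest optimality result we know is due to Muha \cite{Mu}, for a one-dimensional heat-wave system in Sobolev scales. Uniform stability of the damped FSI on smooth domains was proved by Avalos and Triggiani \cite{AT}.

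Transmission and impedance conditions on fractals, formulated through a boundary measure, are well established. See Lancia \cite{La}, and Hinz, Rozanova-Pierrat and Teplyaev \cite{HRT}, whose setting of uniform domains we adopt. Bardos, Grebenkov and Rozanova-Pierrat \cite{BGR} relate short-time heat transfer across a fractal to the volume of its neighbourhoods, a quantity which is central here too. We have not found earlier trace estimates or singular estimates for an FSI on such interfaces.

The splitting $u=u_1+u_2$, and the use of the dissipation identity to bound the stress, are taken from \cite{B}. Lemma~\ref{l:flat} uses De Giorgi's heat-kernel perimeter and blow-up argument \cite{DG}. Its conclusion is in the spirit of the corona decompositions of David and Semmes \cite{DS}.

\subsection{The PDE problem. Main results}
Let $\Omega\subset\RR^d$, $d=2,3$, be a bounded smooth domain. The solid occupies a domain $\Omega_s\Subset\Omega$ and the fluid occupies $\Omega_f=\Omega\setminus\overline{\Omega}_s$. We assume that $\Gamma:=\partial\Omega_s$ is contained in $\partial\Omega_f$. The system of \cite{B} is
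\begin{equation}\label{e:pde}
\begin{cases}
u_t-\dv\epsilon(u)+\nabla\pi=0,\quad \dv u=0&\text{in }\Omega_f,\\
w_{tt}-\dv\sigma(w)+w=0&\text{in }\Omega_s,\\
u=0&\text{on }\partial\Omega,\\
\epsilon(u)\nu-\pi\nu=\sigma(w)\nu+g,\quad w_t-a\,\sigma(w)\nu=u&\text{on }\Gamma .
\end{cases}
\end{equation}
Here $\epsilon(\cdot)$ is the symmetric gradient and $\sigma(w)=\lambda(\dv w)I+2\mu\epsilon(w)$, with $\lambda\ge0$, $\mu>0$. The normal $\nu$ points into the solid, and $a>0$ is the damping constant.

A domain $G$ is \emph{uniform} if there is $C$ with the following property. Any $x,x'\in G$ are joined in $G$ by a curve of length at most $C|x-x'|$, and at each point of the curve $C\dist(\cdot,\partial G)$ is at least the length of the shorter subarc. Bounded Lipschitz domains are uniform.

\begin{definition}\label{d:gauge}
A \emph{gauge} is a continuous nondecreasing function $h\colon(0,1]\to(0,1]$ with $h(1)=1$ such that, for some $\alpha_0\in(0,1)$,
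\begin{equation}\label{e:gauge}
h(\rho)\le C(\rho/r)^{\alpha_0}h(r),\qquad 0<r\le\rho\le1 .
\end{equation}
We call $(\Gamma,m)$ an \emph{interface of gauge $h$} if $\Omega_s$ and $\Omega_f$ are uniform domains and $m$ is a Borel measure on $\Gamma$ with
\begin{equation}\label{e:m}
m(B(x,r))\asymp r^{d-1}h(r),\qquad x\in\Gamma,\quad 0<r\le1 .
\end{equation}
\end{definition}

A smooth or Lipschitz interface with its surface measure has gauge $h\equiv1$. The gauge $r^\alpha$ corresponds to Ahlfors regularity of dimension $d-1+\alpha$.

Let $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$ and $\langle\cdot,\cdot\rangle$ be the inner products of vector fields in $L^2(\Omega_f)$, $L^2(\Omega_s)$ and $U:=L^2(\Gamma,m)$. The corresponding norms are $|\cdot|_f$, $|\cdot|_s$ and $|\cdot|_\Gamma$. Set
\begin{gather*}
V=\{\varphi\in H^1(\Omega_f):\ \dv\varphi=0,\ \varphi|_{\partial\Omega}=0\},\\
\fa(w,\psi)=(\sigma(w),\epsilon(\psi))_s+(w,\psi)_s ,
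\end{gather*}
and let $\cH$ be the closure of $V$ in $L^2(\Omega_f)$. The energy space is $Y=\cH\times Z$, where $Z=H^1(\Omega_s)\times L^2(\Omega_s)$ and $H^1(\Omega_s)$ is normed by $\fa$. We understand \eqref{e:pde} as
\begin{equation}\label{e:weak}
(u_t,\varphi)_f+(\epsilon(u),\epsilon(\varphi))_f+(w_{tt},\psi)_s+\fa(w,\psi)
+\tfrac1a\langle u-w_t,\varphi-\psi\rangle=\langle g,\varphi\rangle
\end{equation}
for all $(\varphi,\psi)\in V\times H^1(\Omega_s)$. For smooth $\Gamma$ with surface measure this is the usual weak form.

In Section~\ref{ss:prelim} we recast \eqref{e:weak} as $y'=\cA y+\cB g$, with $y=(u,w,w_t)$. Let $A$ be the self-adjoint operator in $\cH$ given by the form $-(\epsilon(u),\epsilon(\varphi))_f$ on $V$. For the free solution $y(t)=e^{t\cA}y_0$, $y_0=(u_0,w_0,w_1)$, put
\[
u_1(t)=e^{tA}u_0,\qquad u_2=u-u_1,\qquad
M_p=\sup_{\|y_0\|_Y\le1}\big\|u_2|_\Gamma\big\|_{L^p(0,T;U)} .
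\]

\begin{theorem}\label{t:main}
Let $(\Gamma,m)$ be an interface of gauge $h$, and let $a>0$ and $0<T<\infty$.

\smallskip\noindent
\textbf{i)} There are $c,C>0$ such that, for all $2\le p<\infty$,
\begin{equation}\label{e:main}
c\sup_{0<q\le p}q\,h(e^{-q})^3\ \le\ M_p^2\ \le\ C\int_0^p h(e^{-q})^3\,dq .
\end{equation}

\noindent
\textbf{ii)} Assume that
\begin{equation}\label{e:dini}
\int_0^1h(r)^3\,\frac{dr}r<\infty .
\end{equation}
Then $u_2|_\Gamma\in C([0,\infty);U)$ and $\sup_t|u_2(t)|_\Gamma\le C\|y_0\|_Y$. Moreover,
\begin{equation}\label{e:se}
\|e^{t\cA}\cB\|_{\cL(U,Y)}\asymp t^{-1/4}h(\sqrt t)^{1/2}\qquad\text{as }t\to0^+ .
\end{equation}

\noindent
\textbf{iii)} If $h(r)=r^\alpha$ with $0<\alpha<1$, then
\[
|u_2(t)-u_2(t')|_\Gamma\le C|t-t'|^\alpha\|y_0\|_Y,\qquad t,t'\ge0 .
\]
For every positive function $\omega(t)=o(t^\alpha)$ there is $y_0\in Y$ such that $|u_2(t)|_\Gamma$ is not $O(\omega(t))$ as $t\to0^+$.

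\smallskip\noindent
\textbf{iv)} If $h\equiv1$, then $e^{t\cA}\cB\notin\cL(U,Y)$ for all sufficiently small $t>0$.
\end{theorem}

Parts i) and ii), with the uniform boundedness principle, give the threshold.

\begin{corollary}\label{c:log}
Let $a>0$ and let $(\Gamma,m)$ have gauge $(1+|\log r|)^{-\beta}$. If $0\le\beta<1/3$, then
\[
M_p\asymp p^{(1-3\beta)/2},
\]
and $u_2|_\Gamma\notin L^\infty(0,T;U)$ for some $y_0\in Y$. If $\beta>1/3$, then $u_2|_\Gamma$ is bounded and continuous for every $y_0\in Y$, and \eqref{e:se} holds.
\end{corollary}

The next two statements supply the examples and show that the damping is needed in iii).

\begin{proposition}\label{p:examples}
For $d=2,3$, every gauge is the gauge of some interface.
\end{proposition}

\begin{proposition}\label{p:undamped}
Let $(\Gamma,m)$ have gauge $r^\alpha$, $0\le\alpha<1$. Consider the undamped system, in which the term with $1/a$ in \eqref{e:weak} is replaced by the constraints $u=w_t$ and $\varphi=\psi$ on $\Gamma$. For every positive function $\omega(t)=o(1)$ there is $y_0\in Y$ with $u_0=0$ such that $|u(t)|_\Gamma$ is not $O(\omega(t))$ as $t\to0^+$, even after removal of a null set of times.
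\end{proposition}

\begin{remark}
For $\beta=1/3$ we obtain only $c\le M_p\le C\sqrt{\log p}$. For $0<\beta\le1/3$ we do not decide whether a singular estimate holds.
\end{remark}

\subsection{Outline of the paper}
Section~\ref{s:traces} contains the proofs. After the preliminaries, Proposition~\ref{p:dyadic} gives an upper bound at each time scale, and Proposition~\ref{p:stat} shows that it is attained. Proposition~\ref{p:incoming} shows that, in suitable ranges of scales, it is attained at a prescribed later time. Theorem~\ref{t:main} follows from these three results. Section~\ref{s:control} describes the consequences for optimal control.

\section{Trace regularity results}\label{s:traces}

\subsection{Preliminaries: geometry, traces and semigroup formulation}\label{ss:prelim}
Constants $c,C>0$ may depend on the domains and on $m,h,a,\lambda,\mu,T$. We fix an even $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$. For $0<r\le1$ we write
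\[
k(r)=\frac{h(r)}r,\qquad H(r)=\sqrt r\,h(\sqrt r),\qquad \Lambda(r)=h(\sqrt r)\,h(r)^{1/2}.
\]
Thus $\Lambda=Hk^{1/2}$ and $hH^2=r\Lambda^2$. The function $\Lambda$ is nondecreasing and satisfies \eqref{e:gauge}.

By \eqref{e:m}, a maximal $r$-separated subset of $\Gamma$ has $\asymp r^{1-d}/h(r)$ points. Hence the $r$-neighbourhood of $\Gamma$ has volume $\asymp1/k(r)$. Uniformity implies the \emph{corkscrew property}: a ball of radius $r\le1$ centred on $\Gamma$ contains a ball of radius $cr$ lying in $\Omega_s$, and another lying in $\Omega_f$.

We use three published results.
\begin{itemize}
\item[(a)] A bounded uniform domain has an extension operator which is bounded both in $L^2$ and in $H^1$ \cite{J,Rog}. Korn's inequality $\|v\|_{H^1}\le C(\|v\|_{L^2}+\|\epsilon(v)\|_{L^2})$ holds in it \cite{DM}.
\item[(b)] For a positive Borel measure $m'$ on $\RR^d$ and $F\in C_c^1(\RR^d)$, one has $\int|F|\,dm'\le C_d\sup_{x,\rho}\rho^{1-d}m'(B(x,\rho))\int|\nabla F|$ \cite{MZ}.
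\item[(c)] Let $G$ be a bounded John domain: each point is joined to a fixed centre by a curve whose distance from $\partial G$ at arclength $s$ is at least $s/C_G$. If $F\in L^2(G)$ has mean zero, then $F=\dv b$ for some $b\in H_0^1(G)$ with $\|\nabla b\|_{L^2}\le C(d,C_G)\|F\|_{L^2}$ \cite{ADM,DRS}.
\end{itemize}

\begin{lemma}\label{l:trace}
If $B$ is a ball of radius $r\le1$ centred on $\Gamma$ and $v\in H^1(\RR^d)$, then
\begin{equation}\label{e:local}
\int_B|v|^2dm\le Ck(r)\int_{2B}\big(|v|^2+r^2|\nabla v|^2\big).
\end{equation}
For $G=\Omega_f$ or $\Omega_s$, the trace of $v\in H^1(G)$ in $U$ is well defined, and
\begin{equation}\label{e:trace}
|v|_\Gamma^2\le Ck(r)\big(\|v\|_{L^2(G)}^2+r^2\|v\|_{H^1(G)}^2\big),\qquad 0<r\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For smooth $v$, apply (b) to $m'=m|_B$ and $F=\zeta|v|^2$, where $\zeta$ is a cutoff between $B$ and $2B$. The supremum in (b) is at most $Ch(r)$. This gives \eqref{e:local} and defines the trace on $H^1(\RR^d)$ by density. Summation over a covering of $\Gamma$, together with (a), gives \eqref{e:trace}.

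If $v\in H^1(\RR^d)$ vanishes on $G$, the corkscrew property, Poincar\'e's inequality and \eqref{e:local} give $|v|_\Gamma^2\le Cr\|\nabla v\|_{L^2}^2$ for every $r\le1$. So the trace does not depend on the extension.
\end{proof}

Introduce the quadratic forms
\begin{gather*}
\cF_r(\varphi)=r^{-1}|\varphi|_f^2+|\epsilon(\varphi)|_f^2,\qquad
\cE_r(\psi)=r^{-1}|\psi|_s^2+r\,\fa(\psi,\psi),\\
\fb_r(\varphi,\psi)=\cF_r(\varphi)+\cE_r(\psi)+a^{-1}|\varphi-\psi|_\Gamma^2 .
\end{gather*}
We separate the two arguments of the associated bilinear forms by a semicolon. By Korn's inequality, $|\epsilon(\cdot)|_f$ is equivalent to the $H^1$ norm on $V$. Hence \eqref{e:trace}, at the scales $\sqrt r$ and $r$, gives
\begin{equation}\label{e:two}
|\varphi|_\Gamma^2\le CH(r)\cF_r(\varphi),\qquad |\psi|_\Gamma^2\le Ch(r)\cE_r(\psi).
\end{equation}

The domain $\cD(\cA)$ consists of those $y=(u,w,v)\in V\times H^1(\Omega_s)\times H^1(\Omega_s)$ for which there is $(\dot u,\dot v)\in\cH\times L^2(\Omega_s)$ with
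\[
(\dot u,\varphi)_f+(\dot v,\psi)_s=-(\epsilon(u),\epsilon(\varphi))_f-\fa(w,\psi)+\langle\cC y,\varphi-\psi\rangle
\]
for all test pairs. Here $\cC y:=a^{-1}(v-u)|_\Gamma$ stands for the normal stress $\sigma(w)\nu$. We set $\cA y=(\dot u,v,\dot v)$. Then
\begin{equation}\label{e:diss}
(\cA y,y)_Y=-|\epsilon(u)|_f^2-a|\cC y|_\Gamma^2 .
\end{equation}
The equation $(1-r\cA)y=(u_0,w_0,w_1)$ is equivalent to $w=w_0+rv$ and
\begin{equation}\label{e:res}
\fb_r(u,v;\varphi,\psi)=r^{-1}(u_0,\varphi)_f+r^{-1}(w_1,\psi)_s-\fa(w_0,\psi).
\end{equation}
By the Lax-Milgram and Lumer-Phillips theorems, $\cA$ generates a contraction semigroup. By \eqref{e:diss} and density, every free solution satisfies
\begin{equation}\label{e:energy}
\int_0^\infty\big(|u(t)|_\Gamma^2+|\cC y(t)|_\Gamma^2\big)\,dt\le C\|y_0\|^2 .
\end{equation}

Let $J(u,w,v)=(u,-w,v)$. The operator $J\cA$ is symmetric, so $\cA^*=J\cA J$ by maximality. The control operator $\cB\in\cL(U,[\cD(\cA^*)]')$ is defined by $\cB^*y=u|_\Gamma$. Therefore
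\begin{equation}\label{e:dual}
\|e^{t\cA}\cB\|_{\cL(U,Y)}=\sup\{|u(t)|_\Gamma:\ y_0\in\cD(\cA),\ \|y_0\|\le1\},
\end{equation}
where both sides may be infinite.

\subsection{Upper bounds, scale by scale}
Let $\gamma\colon V\to U$ be the trace map and let $K(t)=\gamma e^{tA}\gamma^*$. The spectral theorem and \eqref{e:trace} with $r=\sqrt t$ give
\begin{equation}\label{e:K}
\|\gamma e^{tA}\|_{\cL(\cH,U)}^2\le Ck(\sqrt t),\qquad \|K^{(n)}(t)\|\le C_nt^{-n}k(\sqrt t),\qquad 0<t\le1 .
\end{equation}
All these norms decay exponentially for $t\ge1$. Since $u'=Au+\gamma^*\cC y$, we have $u_2|_\Gamma=K*\cC y$, where $\cC y$ is extended by zero to $t<0$.

Put $r_j=e^{-j}$ and $\Lambda_j=\Lambda(r_j)$ for $j\ge0$. Split the primitive $\cK(t)=\int_0^tK$ into
\[
\cK_0=\big(1-\theta(2t/r_1)\big)\cK,\qquad
\cK_j=\big(\theta(2t/r_j)-\theta(2t/r_{j+1})\big)\cK\quad(j\ge1).
\]
For $j\ge1$, the function $\cK_j$ is supported in $[r_{j+1}/2,r_j]$, and $\|\cK_j^{(n)}\|\le C_nr_j^{-n}H(r_j)$ by \eqref{e:K}. Thus $K=\sum_j\cK_j'$ in $L^1$, and
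\[
u_2|_\Gamma=\sum_{j\ge0}U_j,\qquad U_j:=\cK_j'*\cC y .
\]
For a parameter $N\ge2$, to be fixed later, define
\[
\Delta_r=r\cA(1-r\cA)^{-2},\qquad \Psi_r=(1-r\cA)^{-1}-(1-Nr\cA)^{-1}.
\]
We recall the classical square function estimates
\begin{equation}\label{e:square}
\sum_j\|\Delta_{r_j}y\|^2\le C\|y\|^2,\qquad
\Big\|\sum_j\Psi_{r_j}y_j\Big\|^2\le C_N\sum_j\|y_j\|^2 .
\end{equation}
For a skew-adjoint generator they follow from the spectral theorem, because both symbols are $O(\min(|r\xi|,|r\xi|^{-1}))$ at $i\xi$. The general case follows since a contraction semigroup is the compression of a unitary group \cite{SF}.

\begin{proposition}\label{p:dyadic}
Let $\|y_0\|\le1$. For all $j\ge0$, $t\ge0$ and every set $I$ of indices,
\begin{gather}
|U_j(t)|_\Gamma+r_j|U_j'(t)|_\Gamma\le C\Lambda_j,\qquad \|U_j\|_{L^2(0,\infty;U)}\le Cr_j^{1/2},\label{e:Uj}\\
\sum_{j\in I}|U_j(t)|_\Gamma\le C\Big(\sum_{j\in I}\Lambda_j^2\Big)^{1/2}.\label{e:block}
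\end{gather}
Moreover, for $z\in Z$, $0<r\le1$ and $t\ge0$,
\begin{equation}\label{e:Psi}
|\cB^*\Psi_re^{t\cA}(0,z)|_\Gamma\le C_N\Lambda(r)\|z\| .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:diss}, $\|(1-r\cA)y\|^2\ge\|y\|^2+r^2\|\cA y\|^2+2r|\epsilon(u)|_f^2$. Since $\|v\|_{H^1}\le C\|\cA y\|$, inequality \eqref{e:trace} yields
\begin{equation}\label{e:Cres}
\|\cC(1-r\cA)^{-1}\|\le Ck(r)^{1/2},\qquad 0<r\le1 .
\end{equation}
If $0\le t'\le t\le t'+r$, then $\|(1-r\cA)\int_{t'}^ty\|\le3r$, and so $|\int_{t'}^t\cC y|_\Gamma\le Crk(r)^{1/2}$. For $j\ge1$ an integration by parts gives
\begin{equation}\label{e:n}
\big|\cK_j^{(n)}*\cC y(t)\big|_\Gamma
=\Big|\int_0^{r_j}\cK_j^{(n+1)}(s)\Big(\int_{t-s}^t\cC y\Big)ds\Big|_\Gamma\le C_nr_j^{1-n}\Lambda_j .
\end{equation}
The cases $n=1,2$ give the first bound in \eqref{e:Uj}. For $j=0$ that bound follows from \eqref{e:energy}, as $\cK_0',\cK_0''\in L^2$. The second bound follows from \eqref{e:energy} and $\|\cK_j'\|_{L^1}\le Cr_j^{1/2}$.

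Next let $j\ge1$, $r=r_j$ and $t\ge r$. By density we may assume $y_0\in\cD(\cA^2)$. The function $\tilde y=(1-r\cA)^{-1}\Delta_ry$ satisfies $(1-r\partial_t)^3\tilde y=ry'$. Hence
\[
U_j(t)=\int_0^r\cK_j(s)\,\cC y'(t-s)\,ds
=\frac1r\int_0^r\big[(1-r\partial_s)^3\cK_j\big](s)\,\cC\tilde y(t-s)\,ds .
\]
By \eqref{e:Cres}, $|U_j(t)|_\Gamma\le C\Lambda_j\|\Delta_{r_j}y_0\|$. On the other hand, $U_j(t)=0$ if $t\le r_{j+1}/2$. For a given $t$, at most three indices, counting $j=0$, fall under neither case. For these we use \eqref{e:Uj}. The Cauchy-Schwarz inequality and \eqref{e:square} then give \eqref{e:block}.

Finally let $y_0=(0,z)$ with $\|z\|\le1$, so that $u=u_2$. Then
\[
\cB^*\Psi_ry(t)=\sum_j\int_0^\infty\big(e^{-s}-N^{-1}e^{-s/N}\big)U_j(t+rs)\,ds .
\]
The weight has mean zero. So the $j$-th term is at most $C_N\Lambda_jr/r_j$ by \eqref{e:Uj}. If $r_j<r$, it is also at most $C_N\Lambda_jr_j/r$, by an integration by parts and \eqref{e:n} with $n=0$. Since $\alpha_0<1$, these bounds add up to at most $C_N\Lambda(r)$.
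\end{proof}

\subsection{A stationary boundary layer}

\begin{lemma}\label{l:fluid}
For every small $r$ there are a vector $g_r$ of the standard basis of $\RR^d$ and $\varphi_r\in V$ such that
\[
\langle\varphi_r,g_r\rangle\ge c,\qquad \cF_r(\varphi_r)\le C/H(r).
\]
On $\Gamma$, $\varphi_r$ agrees with a smooth field $\varphi_r^0$ on $\RR^d$ satisfying $|\varphi_r^0|+\sqrt r\,|\nabla\varphi_r^0|\le C$.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt r$, and let $\{o_i\}$ be a maximal $2\rho$-separated subset of $\Gamma$. Put $\zeta_i=\theta(2|x-o_i|/\rho)$. Let $\Pi_i$ be the orthogonal projection onto the vectors perpendicular to $\int_{\Omega_f}\nabla\zeta_i$. For a basis vector $g$, set $\varphi^0=\sum_i\zeta_i\Pi_ig$. Each $\Pi_i$ has rank at least $d-1$, so
\[
\sum_g\langle\varphi^0,g\rangle\ge(d-1)\sum_i\int\zeta_i\,dm\ge c .
\]
Choose $g=g_r$ with $\langle\varphi^0,g\rangle\ge c/d$. It remains to correct the divergence.

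Take $o_i^*\in\Omega_f\cap B(o_i,\rho)$ at distance at least $c\rho$ from $\partial\Omega_f$. Join each point of $\Omega_f\cap B(o_i,\rho)$ to $o_i^*$ by a curve as in the definition of uniformity. At arclength $s$, such a curve is at distance at least $cs$ from $\partial\Omega_f$. Let $G_i$ be the union of the balls $B(x,\dist(x,\partial\Omega_f))$ with $x$ on these curves. Then $G_i$ is a John domain with constant independent of $i$ and $r$, and
\[
\Omega_f\cap B(o_i,\rho)\subset G_i\subset\Omega_f\cap B(o_i,C\rho).
\]
The function $\dv(\zeta_i\Pi_ig)$ has mean zero on $G_i$. By (c) and Poincar\'e's inequality it equals $\dv b_i$, where $b_i\in H_0^1(G_i)$ and $\|b_i\|_{L^2}^2+\rho^2\|\nabla b_i\|_{L^2}^2\le C\rho^d$.

The sets $G_i$ have bounded overlap. So $\varphi_r=\varphi^0-\sum_ib_i$ belongs to $V$, has the trace of $\varphi^0$, and satisfies $r\cF_r(\varphi_r)\le C/k(\rho)=Cr/H(r)$.
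\end{proof}

Given a unit vector $g\in\RR^d$, let $(u_r,v_r)\in V\times H^1(\Omega_s)$ solve
\[
\fb_r(u_r,v_r;\varphi,\psi)=\langle g,\varphi\rangle\quad\text{for all }(\varphi,\psi),
\]
and put $\tau_r=a^{-1}(u_r-v_r)|_\Gamma$. In particular,
\begin{equation}\label{e:solid}
\cE_r(v_r;\psi)=\langle\tau_r,\psi\rangle,\qquad\psi\in H^1(\Omega_s).
\end{equation}
For $z=(w_0,w_1)\in Z$ define $S_r(z)=\langle\cB^*(1-r\cA)^{-1}(0,z),g\rangle$. If $u(t)$ is the fluid velocity issued from $(0,z)$, then \eqref{e:res} and the symmetry of $\fb_r$ give
\begin{equation}\label{e:S}
S_r(z)=\int_0^\infty e^{-s}\langle u(rs),g\rangle\,ds=r^{-1}(w_1,v_r)_s-\fa(w_0,v_r).
\end{equation}
Thus $\|S_r\|^2=\cE_r(v_r)/r$. By \eqref{e:solid},
\begin{equation}\label{e:S0}
S_r(z)=r^{-1}\big(v_r,\,w_1+r^{-1}w_0\big)_s\qquad\text{if }w_0\in H_0^1(\Omega_s).
\end{equation}

\begin{proposition}\label{p:stat}
For every unit vector $g$ and $0<r\le1$,
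\begin{equation}\label{e:statup}
\|u_r\|_{H^1}^2+|u_r|_\Gamma+|\tau_r|_\Gamma\le CH(r),\qquad
r^{-1}|v_r|_s+|\nabla v_r|_s\le C\Lambda(r).
\end{equation}
If $r$ is small and $g=g_r$, then
\begin{equation}\label{e:statlow}
\langle u_r,g\rangle\ge cH(r),\qquad \|S_r\|\ge c\Lambda(r).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:two}, $\fb_r(u_r,v_r)=\langle g,u_r\rangle\le C(H\,\fb_r(u_r,v_r))^{1/2}$. Hence $\fb_r(u_r,v_r)\le CH$, which gives the bounds on $u_r$. Taking $\psi=v_r$ in \eqref{e:solid}, we find
\[
0\le\cE_r(v_r)=\langle\tau_r,v_r\rangle=\langle\tau_r,u_r\rangle-a|\tau_r|_\Gamma^2 .
\]
So $|\tau_r|_\Gamma\le CH$. Then \eqref{e:two} gives $\cE_r(v_r)\le ChH^2=Cr\Lambda^2$, which completes \eqref{e:statup}.

Now let $g=g_r$. By Lemma~\ref{l:fluid}, $\fb_r(\varphi_r,0)\le C/H$. Therefore
\[
c\le\fb_r(u_r,v_r;\varphi_r,0)\le C\big(\langle u_r,g\rangle/H\big)^{1/2},
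\]
which is the first bound in \eqref{e:statlow}. The function $\zeta_r=(1-\dist(\cdot,\Gamma)/r)_+$ satisfies $\cE_r(\zeta_rg)\le C/h(r)$. Using \eqref{e:solid} with $\psi=\zeta_rg$, and then \eqref{e:two}, we get
\[
cH\le a\langle\tau_r,g\rangle+\langle v_r,g\rangle\le C\big(\cE_r(v_r)/h\big)^{1/2}.
\]
Thus $\cE_r(v_r)\ge cr\Lambda^2$, which is the second bound.
\end{proof}

\subsection{Flat ranges of scales and incoming waves}
Let $\Phi_r$ be the convolution of $1_{\Omega_s}$ with the Gaussian probability density $G_r$ of covariance $r^2I$. Set $\Per(r)=\int_{\RR^d}|\nabla\Phi_r|$. This function is nonincreasing, and for small $r$
\begin{equation}\label{e:per}
\Per(r)\asymp1/h(r).
\end{equation}
Indeed, $|\nabla\Phi_r(x)|\le Cr^{-1}\sum_ie^{-|x-o_i|/r}$ for a maximal $r$-separated set $\{o_i\}\subset\Gamma$. This gives the upper bound. For a large constant $M$, each ball $B(o_i,Mr)$ contains two balls of radius $r$ on which $\Phi_r\ge3/4$ and $\Phi_r\le1/4$ respectively, by the corkscrew property. Poincar\'e's inequality gives $\int_{B(o_i,Mr)}|\nabla\Phi_r|\ge cr^{d-1}$, and the lower bound follows by summation.

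The next lemma says that, in a range of scales where $\Per$ is almost constant, most points of $\Gamma$ have an approximate normal which is the same at all those scales.

\begin{lemma}\label{l:flat}
For each $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(\delta)\in(0,1/2)$ with the following property. Suppose that
\begin{equation}\label{e:window}
R\le\varepsilon,\qquad 0<R_0\le\varepsilon^2R,\qquad \Per(R_0)\le(1+\varepsilon)\Per(R).
\end{equation}
Then there are a set $E\subset\Gamma$ with $m(\Gamma\setminus E)\le\delta$ and unit vectors $n_o$, $o\in E$, such that for $R_0/\varepsilon\le\rho\le\varepsilon R$ and $x\in B(o,\rho)$,
\begin{equation}\label{e:flat}
\begin{split}
(x-o)\cdot n_o\ge\delta\rho\ &\Longrightarrow\ x\in\Omega_s,\\
(x-o)\cdot n_o\le-\delta\rho\ &\Longrightarrow\ x\in\Omega_f .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_{R_0}$ and $s=(R^2-R_0^2)^{1/2}$, so that $\nabla\Phi_R=G_s*\nabla\Phi$. Let $n(\xi)$ be a measurable unit field with $n\cdot\nabla\Phi_R=|\nabla\Phi_R|$. Then
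\[
\iint G_s(\xi-x)\big(|\nabla\Phi(x)|-n(\xi)\cdot\nabla\Phi(x)\big)\,dx\,d\xi=\Per(R_0)-\Per(R)\le\frac{C\varepsilon}{h(R)} .
\]
The integrand is nonnegative. Partition $\RR^d$ into cubes $Q$ of side $R$. For $\xi\in Q$ and $x\in3Q$ we have $G_s(\xi-x)\ge cR^{-d}$. In each $Q$ choose $\xi$ at which the inner integral is at most its mean over $Q$, and put $n_Q=n(\xi)$. The functions $e_Q=|\nabla\Phi|-n_Q\cdot\nabla\Phi\ge0$ then satisfy
\[
\sum_Q\int_{3Q}e_Q\le C\varepsilon/h(R).
\]
Let $E$ consist of the points $o\in\Gamma\cap Q$, over all $Q$, such that
\[
\int_{B(o,\rho)}e_Q\le\sqrt\varepsilon\,\rho^{d-1}\qquad\text{for all }\rho\le R .
\]
Put $n_o=n_Q$ for such points. Since $m(B(o,5\rho))\le C\rho^{d-1}h(R)$ for $\rho\le R$, Vitali's covering lemma gives $m(\Gamma\setminus E)\le C\sqrt\varepsilon$.

Suppose that \eqref{e:flat} fails along a sequence $\varepsilon_i\to0$, at points $o_i$ with radii $\rho_i$ and vectors $n_i\to n$. Let $\Omega_i=(\Omega_s-o_i)/\rho_i$, and let $F_i$ be the corresponding rescaling of $\Phi$. For $0\le\zeta\in C_c^\infty(\RR^d)$,
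\begin{equation}\label{e:excess}
\int\zeta|\nabla F_i|\le-\int F_i\,n_i\cdot\nabla\zeta+o(1).
\end{equation}
So $(F_i)$ is bounded in $BV_{\rm loc}$. By \eqref{e:gauge} and \eqref{e:m}, the $\eta$-neighbourhood of $\partial\Omega_i$ meets any fixed ball in volume $O(\eta^{1-\alpha_0})$, uniformly for large $i$. The rescaled smoothing length is at most $\varepsilon_i$. Hence $F_i-1_{\Omega_i}\to0$ in $L^1_{\rm loc}$.

Along a subsequence, $F_i$ and $1_{\Omega_i}$ therefore converge in $L^1_{\rm loc}$ to some $1_{\Omega_\infty}$. By \eqref{e:excess}, $|\nabla1_{\Omega_\infty}|=n\cdot\nabla1_{\Omega_\infty}$. Thus $1_{\Omega_\infty}$ is a nondecreasing function of $x\cdot n$.

Let $x$ be a limit of points of $\partial\Omega_i$. By the corkscrew property, every ball about $x$ meets both $\Omega_\infty$ and its complement in positive measure. The origin is such a point. So $\Omega_\infty=\{x\cdot n>0\}$, and all such limits lie in $n^\perp$. For large $i$ the two caps $\{|x|\le1,\ \pm x\cdot n_i\ge\delta\}$ consequently miss $\partial\Omega_i$. They are connected, and the $L^1$ convergence places them on the sides required by \eqref{e:flat}. This is a contradiction.
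\end{proof}

We now construct a beam which leaves a plane in the normal direction and stays in a cone for all times. Write $x=(x',x_d)$ and $\chi(x')=\theta(|x'|)^2$. A \emph{mode} is a pair $(\kappa,\be)$ of one of two types: $\kappa=\sqrt\mu$ and $\be$ is perpendicular to the $x_d$-axis, or $\kappa=\sqrt{\lambda+2\mu}$ and $\be$ is parallel to it. For $L\ge1$ put
\[
\|F\|_L^2=L^{1-d}\int_{\RR^d}(1+|x|/L)^{d+1}|F(x)|^2\,dx .
\]

\begin{lemma}\label{l:beam}
Let $f\in C_c^\infty(0,\infty)$ have mean zero. There are $c_1>0$ and $C_1\ge1$ such that, for every $\eta>0$, all sufficiently large $L$ and every mode $(\kappa,\be)$, there is a smooth field $W(t,x)$, $t\ge0$, with the following properties. Writing $W_0=\chi(x'/L)f(x_d)\be$,
\begin{gather}
\supp W(t)\subset\{x_d\ge c_1(1+t),\ |x|<C_1L^2(1+t)\},\label{e:b1}\\
\|W(0)-W_0\|_L+\|\nabla(W(0)-W_0)\|_L+\|W_t(0)+\kappa\partial_dW_0\|_L\le\eta|\be|,\label{e:b2}\\
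\int_0^\infty\|W_{tt}-\dv\sigma(W)\|_L\,dt\le\eta|\be| .\label{e:b3}
\end{gather}
\end{lemma}

\begin{proof}
By linearity and symmetry it suffices to treat one unit vector $\be$ of each type. Let $\supp f\subset(2b,\infty)$ with $b>0$. Since $\int f=0$, we can approximate $f$ in $W^{2,1}(\RR)$ by a real Schwartz function $f_1$ with $\hat f_1\in C_c^\infty(\RR\setminus\{0\})$. We also approximate $\chi$, in the Schwartz topology, by a real $\chi_1$ with $\hat\chi_1\in C_c^\infty$.

Let $\Pi(\xi)$ be the orthogonal projection onto $\xi^\perp$ for the first type, and onto $\RR\xi$ for the second. The field
\[
W^1(t,x)=(2\pi)^{-d}\int e^{i(x\cdot\xi-\kappa t\,\mathrm{sgn}(\xi_d)|\xi|)}\,\Pi(\xi)\be\;L^{d-1}\hat\chi_1(L\xi')\hat f_1(\xi_d)\,d\xi
\]
is real and solves $W^1_{tt}=\dv\sigma(W^1)$. Use the variables $X=(x'/L,x_d-\kappa t)$ and $\zeta=(L\xi',\xi_d)$. The amplitude then has a fixed compact support, and the phase is $X\cdot\zeta-tL^{-2}\Sigma_L(\zeta)$. On that support, $\Sigma_L$ and the amplitude are bounded with all their derivatives, uniformly in $L$.

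Two consequences follow. First, for fixed $(t,X)$ and $L\to\infty$,
\begin{equation}\label{e:limit}
\big(W^1,\ \nabla_{x'}W^1,\ \partial_dW^1,\ W^1_t\big)\longrightarrow
\chi_1(X')\,\big(f_1,\ 0,\ f_1',\ -\kappa f_1'\big)(X_d)\,\be .
\end{equation}
Second, integration by parts in $\zeta$ gives a constant $C_0$ such that, for every $n$,
\begin{equation}\label{e:decay}
|W^1|+|\nabla_{t,x}W^1|\le C_n(1+|X|)^{-n}\qquad\text{if }1+|X|\ge C_0t/L^2 .
\end{equation}

Let $\zeta_0$ be smooth, equal to $0$ on $(-\infty,b]$ and to $1$ on $[2b,\infty)$. Define
\[
W=\zeta_0(x_d-\kappa t/2)\,\theta\big(|X|/(L+t)\big)\,W^1 .
\]
Then \eqref{e:b1} holds. The cutoff has first and second derivatives bounded uniformly in $L$. They vanish unless $X_d+\kappa t/2\in[b,2b]$ or $|X|\ge L+t$, and in both regions $1+|X|\ge c(1+t)$. For large $L$, \eqref{e:decay} therefore bounds $W_{tt}-\dv\sigma(W)$ by $C_n(1+t+|X|)^{-n}$. Also $1+|x|/L\le C(1+t+|X|)$.

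We may thus apply dominated convergence. By \eqref{e:limit}, the upper limit of the integral in \eqref{e:b3} as $L\to\infty$ is at most
\[
C\int_0^\infty\sup_{[b,2b]-\kappa t/2}\big(|f_1|+|f_1'|\big)\,dt\le C\|f_1-f\|_{W^{2,1}} .
\]
Here we used that $f=0$ on $(-\infty,2b]$, and $C$ stays bounded as the approximations improve. In the same way, the limit of the left side of \eqref{e:b2} is small when $f_1$ and $\chi_1$ are close to $f$ and $\chi$, because $\zeta_0f=f$ and $W^{2,1}(\RR)\subset H^1(\RR)$. Choose $f_1$ and $\chi_1$ first, and then $L$.
\end{proof}

\begin{proposition}\label{p:incoming}
There are $N\ge2$ and $c,\delta,\varepsilon_1>0$ with the following property. Let $R_0,R$ satisfy \eqref{e:window} with $\varepsilon=\varepsilon(\delta)$, and let $R_0/\varepsilon\le r\le t\le\varepsilon_1R$. Then there is $z\in Z$ with $\|z\|\le1$ and
\[
\langle\cB^*\Psi_re^{t\cA}(0,z),g_r\rangle\ge c\Lambda(r).
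\]
\end{proposition}

\begin{proof}
We shall fix, in this order, a profile $f$, a large $N$, a small $\eta$, a large $L$, a small $\delta$ and a small $\varepsilon_1$. The constants $c,C$ do not depend on the last five parameters. They do not depend on $f$ until it has been chosen. By the last two choices, we may assume that $\delta L^2$ and $L^2t/(\varepsilon R)$ are as small as needed.

Write $\ell=Lr$ and $g=g_r$. We drop the index $r$ from $u_r,v_r,\tau_r$, and the argument from $H(r),\Lambda(r)$.

\smallskip\noindent
\emph{Step 1: the local resultant forces are large.}
Let $\{o_i\}$ be a maximal $\ell$-separated subset of the set $E$ of Lemma~\ref{l:flat}, and let $B_i=B(o_i,3\ell)$. The balls $2B_i$ have bounded overlap. In any expression indexed by $i$, $x=(x',x_d)$ denotes orthonormal coordinates with origin $o_i$ and last axis $n_i=n_{o_i}$. By \eqref{e:flat},
\begin{equation}\label{e:slab}
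\Gamma\cap B_i\subset\{|x_d|<3\delta\ell\}\subset\{|x_d|<r\}.
\end{equation}
Within $B_i$ the solid lies above this slab and the fluid below it. Put
\[
\theta_i=\theta(|x'|/\ell)\,\theta(x_d/\ell),\qquad F_i=\int\theta_i^2\,\tau\,dm\in\RR^d .
\]

Expanding the symmetric gradients shows that $\cE_r(\theta_iv)-\cE_r(v;\theta_i^2v)$ is at most $Cr\int_{\Omega_s}|\nabla\theta_i|^2|v|^2$. By \eqref{e:solid} and the relation $u=v+a\tau$ on $\Gamma$,
\[
\cE_r(\theta_iv)+a|\theta_i\tau|_\Gamma^2\le\langle\theta_i^2\tau,u\rangle+CL^{-2}r^{-1}\int_{B_i\cap\Omega_s}|v|^2 .
\]
By \eqref{e:two}, the left side is at least $c|\theta_iu|_\Gamma^2$. Proposition~\ref{p:stat} gives $\int_Eu\cdot g\,dm\ge(c-C\sqrt\delta)H$, and hence $\int_E|u|^2dm\ge cH^2$. Since $\sum_i\theta_i^2\ge1$ on $E$ and $r^{-1}|v|_s^2\le CH^2$, we obtain for large $L$
\begin{equation}\label{e:work}
\sum_i\langle\theta_i^2\tau,u\rangle\ge cH^2 .
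\end{equation}

Let $b_i$ be the $m$-average of $u$ on $B_i$. Then $\ell^{d-1}h(r)\sum_i|b_i|^2\le CH^2$. Apply \eqref{e:local} and Poincar\'e's inequality to an extension of $u$. As $\ell\le\sqrt r$, this gives
\[
\sum_i\int_{B_i}|u-b_i|^2dm\le C\ell h(\ell)\|u\|_{H^1}^2\le CL\sqrt r\,H^2 .
\]
So we may replace $u$ by $b_i$ in \eqref{e:work}, and $\sum_ib_i\cdot F_i\ge cH^2$. By the Cauchy-Schwarz inequality,
\[
\sum_i|F_i|^2\ge c\,\ell^{d-1}h(r)H^2=c\,r\ell^{d-1}\Lambda^2 .
\]
Either the normal or the tangential components of the $F_i$ carry half of this sum. Normalizing those components, we find a speed $\kappa$ and vectors $\be_i$ such that $(\kappa,\be_i)$ is a mode in the $i$-th frame and
\begin{equation}\label{e:modes}
r\ell^{d-1}\sum_i|\be_i|^2=1,\qquad\sum_i\be_i\cdot F_i\ge c\Lambda .
\end{equation}

\smallskip\noindent
\emph{Step 2: a sum of plane waves which detects these forces.}
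For a function $f$ supported in $[-L,L]$, define
\[
[f]=\sum_i\chi(x'/\ell)f(x_d/r)\be_i .
\]
By \eqref{e:modes} and bounded overlap, $\|[f]\|_{L^2(\RR^d)}\le C\|f\|_{L^2(\RR)}$. By \eqref{e:slab} and \eqref{e:solid},
\[
\sum_i\be_i\cdot F_i=\langle\tau,[\theta]\rangle=(r^{-1}+r)(v,[\theta])_s+r(\sigma(v),\nabla[\theta])_s .
\]
In the last term, the derivatives of $\chi$ contribute $O(\Lambda/L)$ by \eqref{e:statup}. What remains of that term is
\[
\sum_i\int_{\Omega_s}\big(\be_i\cdot\sigma(v)n_i\big)\,\chi(x'/\ell)\,\theta'(x_d/r)\,dx .
\]
Only the region $r\le x_d\le2r$ contributes, and there the cutoff is compactly supported in $\Omega_s$. Moreover $\be_i\cdot\sigma(v)n_i$ equals $\kappa^2\be_i\cdot\partial_dv$ plus derivatives of $v$ in $x'$. We integrate by parts. The derivatives in $x'$ fall on $\chi$ and again give $O(\Lambda/L)$. With $f_*=\theta-\kappa^2\theta''$, we arrive at
\[
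r^{-1}(v,[f_*])_s\ge c\Lambda-C(L^{-1}+r^2)\Lambda .
\]
By \eqref{e:slab}, replacing $f_*$ by $f_*1_{(0,\infty)}$ changes the left side by $O(\sqrt{\delta L}\,\Lambda)$.

The functions $f+\kappa f'$, with $f\in C_c^\infty(0,\infty)$ of mean zero, are dense in $L^2(0,\infty)$. Indeed, a function orthogonal to all of them is a linear combination of $1$ and $e^{x/\kappa}$, hence zero. For each of the two speeds we can therefore fix such an $f$, with $f+\kappa f'$ so close to $f_*1_{(0,\infty)}$ that
\[
r^{-1}(v,[f+\kappa f'])_s\ge c\Lambda .
\]
We require that $\supp f\subset(3\delta L,L)$, so that $[f]\in C_c^\infty(\Omega_s)$. The state $z^*=(r[f],\kappa[f'])$ has norm at most $C$, and $S_r(z^*)\ge c\Lambda$ by \eqref{e:S0}.

Now apply \eqref{e:S0} at the scale $Nr$, with the same $g$. Integrating by parts in $x_d$ in the term with $f'$, we get
\[
|S_{Nr}(z^*)|\le\frac CN\Big(|\nabla v_{Nr}|_s+\frac{|v_{Nr}|_s}{Nr}\Big)\le\frac CN\Lambda(Nr)\le CN^{\alpha_0-1}\Lambda .
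\]
We fix $N$ so large that
\begin{equation}\label{e:detect}
\langle\cB^*\Psi_r(0,z^*),g\rangle=S_r(z^*)-S_{Nr}(z^*)\ge c\Lambda .
\end{equation}

\smallskip\noindent
\emph{Step 3: going back in time.}
Let $W_i$ be the beam of Lemma~\ref{l:beam} for the mode $(\kappa,\be_i)$. For $0\le s\le t$ set
\[
w^*(s)=\sum_ir\,W_i\Big(\frac{t-s}r,\frac xr\Big),\qquad y^*(s)=\big(0,w^*(s),\partial_sw^*(s)\big).
\]
Apply \eqref{e:flat} with $\rho=C_1L^2(r+t-s)$, which lies in $[R_0/\varepsilon,\varepsilon R]$. Since $\delta C_1L^2\le c_1$, \eqref{e:b1} shows that $w^*(s)\in C_c^\infty(\Omega_s)$. Hence $y^*(s)\in\cD(\cA)$, $(\cA y^*,y^*)_Y=0$, and
\[
\partial_sy^*=\cA y^*+(0,0,F^*+w^*),\qquad F^*:=\partial_s^2w^*-\dv\sigma(w^*).
\]

The points $o_i$ are $\ell$-separated, so $\sum_i(1+|\cdot-o_i|/\ell)^{-d-1}\le C$. By the Cauchy-Schwarz inequality, any fields $\psi_i$ therefore satisfy
\[
\Big\|\sum_i\psi_i(x/r)\Big\|_{L^2(\RR^d)}^2\le Cr\ell^{d-1}\sum_i\|\psi_i\|_L^2 .
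\]
With \eqref{e:b2}, \eqref{e:b3} and \eqref{e:modes}, this gives
\[
\|y^*(t)-(0,z^*)\|\le C\eta,\qquad\int_0^t\|F^*\|_{L^2}\,ds\le C\eta .
\]
Gronwall's inequality, applied backwards from $t$, yields $\|y^*(s)\|\le C$ on $[0,t]$. By Duhamel's formula,
\[
e^{t\cA}y^*(0)=y^*(t)-\int_0^te^{(t-s)\cA}(0,0,F^*+w^*)\,ds .
\]
Both the source and the difference $y^*(t)-(0,z^*)$ have zero fluid component, so \eqref{e:Psi} applies to them. Together with \eqref{e:detect}, it gives
\[
\langle\cB^*\Psi_re^{t\cA}y^*(0),g\rangle\ge c\Lambda-C_N(\eta+t)\Lambda .
\]
We take $\eta$ and $\varepsilon_1$ small, and normalize $y^*(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\textbf{i)} \emph{Upper bound.} Let $\|y_0\|\le1$ and $\Theta^2=\sum_{j\le p}\Lambda_j^2$. Since $\Lambda_0=1$ and $\Lambda_j^2\le h(e^{-j/2})^3$,
\[
1\le\Theta^2\le C\int_0^ph(e^{-q})^3\,dq .
\]
For $n\ge0$, consider the sum of the $U_j$ with $np\le j<(n+1)p$. The sequence $\Lambda_j$ is nonincreasing, so this sum has $L^\infty$ norm at most $C\Theta$ by \eqref{e:block}. Its $L^2$ norm is at most $Ce^{-np/2}$ by \eqref{e:Uj}. Its $L^p$ norm is therefore at most $C\Theta e^{-n}$. Summation over $n$ gives $M_p\le C\Theta$.

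\smallskip
\emph{Lower bound.} First, $M_2>0$. Otherwise \eqref{e:S} and \eqref{e:energy} would make $\|S_r\|$ exponentially small as $r\to0$, contrary to \eqref{e:statlow}. By H\"older's inequality, $\inf_{p\ge2}M_p>0$.

Let $q\in(0,p]$ maximize $q\,h(e^{-q})^3$, and write $h_q=h(e^{-q})$. By what we have just seen, we may assume that $q$ exceeds any fixed constant. Maximality gives $qh_q^3\ge c$ and $h(e^{-q/2})\le2^{1/3}h_q$. By \eqref{e:per},
\[
\Per(e^{-q})\le C_2\Per(e^{-q/2}).
\]
Take $N,\varepsilon,\varepsilon_1$ from Proposition~\ref{p:incoming}, and fix $n$ with $(1+\varepsilon)^n\ge C_2$. Divide $[q/2,q]$ into $n$ equal parts. One of them yields $R_0,R\in[e^{-q},e^{-q/2}]$ which satisfy \eqref{e:window} and $R/R_0=e^{q/(2n)}$.

Put $t=\varepsilon_1R$. The interval $[R_0/\varepsilon,t]$ contains at least $cq$ of the scales $r_j$. So there is a set $I$ of at least $cq/d$ such indices on which $g_{r_j}$ is one and the same vector $g$. Let $z_j$ be given by Proposition~\ref{p:incoming} for $r=r_j$, and define
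\[
y_0=\sum_{j\in I}\Psi_{r_j}(0,z_j)\in\cD(\cA).
\]
By \eqref{e:square} and Proposition~\ref{p:incoming},
\begin{equation}\label{e:example}
\|y_0\|\le C|I|^{1/2},\qquad\langle u(t),g\rangle\ge c\sum_{j\in I}\Lambda_j .
\end{equation}
The last sum is at least $|I|h_q^{3/2}\ge c\sqrt q$, which is large.

We check that $u_1$ is negligible. Let $\tilde y=(1-r\cA)^{-1}(0,z)$ with $\|z\|\le1$. Its fluid component satisfies $\cF_r(\tilde u)=\langle\cC\tilde y,\tilde u\rangle$. By \eqref{e:two} and \eqref{e:Cres}, $\cF_r(\tilde u)\le Ck(r)H(r)$, so $|\tilde u|_f\le Cr^{1/4}$. Hence the fluid component of $y_0$ has norm at most $C\sum_{j\in I}r_j^{1/4}\le Ct^{1/4}$. By \eqref{e:K}, $|u_1(s)|_\Gamma\le C$ for $s\ge t$.

Finally, $\|\cA y_0\|\le C\sum_{j\in I}r_j^{-1}\le Ce^q$. Applying \eqref{e:energy} to $\cA y_0$, we get $|u(s)-u(t)|_\Gamma\le C$ for $s\in[t,t+e^{-2q}]$. For large $q$ this interval lies in $(0,T)$, and $|u_2(s)|_\Gamma\ge c|I|h_q^{3/2}$ on it. As $q\le p$,
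\[
M_p\ge c|I|^{1/2}h_q^{3/2}e^{-2q/p}\ge c\,(qh_q^3)^{1/2}.
\]

\smallskip\noindent
\textbf{ii)} Condition \eqref{e:dini} gives $\sum_j\Lambda_j^2<\infty$. By \eqref{e:block}, the series $\sum_jU_j$ of continuous functions converges uniformly on $[0,\infty)$, and its sum is bounded by $C\|y_0\|$. Then \eqref{e:dual} gives $\|e^{t\cA}\cB\|=\|\gamma e^{tA}\|+O(1)$. Since $k(\sqrt t)\to\infty$, it remains to reverse the first bound in \eqref{e:K}.

Let $r=t/\eta$ with a small constant $\eta$, and take $\varphi_r$ from Lemma~\ref{l:fluid}. By \eqref{e:two} and the spectral theorem,
\[
|(e^{tA}-1)\varphi_r|_\Gamma^2\le CH(t)|\epsilon(\varphi_r)|_f^2\le CH(t)/H(r)\le C\sqrt\eta .
\]
So $|e^{tA}\varphi_r|_\Gamma\ge c$, while $|\varphi_r|_f^2\le C/k(\sqrt r)\le C_\eta/k(\sqrt t)$. This proves \eqref{e:se}.

\smallskip\noindent
\textbf{iii)} Here $\Lambda(r)=r^\alpha$. For $\|y_0\|\le1$, \eqref{e:Uj} gives
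\[
|u_2(t)-u_2(t')|_\Gamma\le C\sum_jr_j^\alpha\min(1,|t-t'|/r_j)\le C|t-t'|^\alpha .
\]
Suppose that $|u(t)|_\Gamma=O(\omega(t))$ for every datum $(0,z)$. Split the integral in \eqref{e:S} at $rs=\sqrt r$, and use \eqref{e:energy} on the tail. For each $z$ we get $S_r(z)=O(\omega^*(r))$ as $r\to0$, where
\[
\omega^*(r)=r+r^\alpha\sup_{t\le\sqrt r}t^{-\alpha}\omega(t)=o(r^\alpha).
\]
By uniform boundedness, $\|S_{r_j}\|=o(r_j^\alpha)$. This contradicts \eqref{e:statlow}.

\smallskip\noindent
\textbf{iv)} If $h\equiv1$, the monotone function $\Per$ has a finite positive limit at $0$. So there is $R$ such that \eqref{e:window} holds for all $R_0\le\varepsilon^2R$. Fix any $t\le\varepsilon_1R$. Proposition~\ref{p:incoming} now applies to every $r_j\le t$, and \eqref{e:example} holds for arbitrarily large sets $I$. Thus $|u(t)|_\Gamma/\|y_0\|\ge c|I|^{1/2}$ is unbounded, and we conclude by \eqref{e:dual}.
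\qed

\subsection{Snowflakes. The undamped system}

\begin{proof}[Proof of Proposition~\ref{p:examples}]
We use Rohde's snowflakes \cite{Roh}; see also \cite{HM}. Fix $s\in(1/4,1/2)$ with $4s^{1+\alpha_0}\ge1$, and start from the unit square, with $l_0=1$. At step $n$ we do one of two things to all the edges, which have length $l_n$. Either we replace each by an outward Koch arc with four edges of length $l_{n+1}=sl_n$, or we divide each into four parts of length $l_{n+1}=l_n/4$. For any sequence of choices the limit curve $\Gamma$ is a quasicircle \cite{Roh}. So, inside a large disc, both of its sides are uniform domains \cite{J}.

Let $m$ give mass $4^{-n}$ to each arc of generation $n$. These arcs have diameter $\asymp l_n$. For a fixed large $n_0$ and $x\in\Gamma$, the ball $B(x,l_n)$ contains an arc of generation $n+n_0$. By the bounded turning property of quasicircles, $\Gamma\cap B(x,l_n)$ lies in an arc of diameter at most $Cl_n$, hence in two arcs of generation $n-n_0$. Thus $m(B(x,l_n))\asymp4^{-n}$.

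It remains to keep $p_n=4^nl_nh(l_n)$ bounded above and below. We make a Koch step exactly when $p_n<1$. A Koch step multiplies $p_n$ by at most $2$, and a subdivision multiplies it by a factor in $[c,1]$. By \eqref{e:gauge}, a run of $j$ Koch steps multiplies it by at least $c(4s^{1+\alpha_0})^j\ge c$. Hence $p_n\asymp1$, and \eqref{e:m} follows.

For $d=3$, rotate the planar solid about an axis of its plane which misses its closure, and multiply $m$ by the angular measure. Near the interface, the configuration is locally bi-Lipschitz equivalent to the product of the planar one with an interval. This gives \eqref{e:m}. It also gives uniformity, which for a bounded domain is a local property of the boundary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:undamped}]
The semigroup is constructed as in Section~\ref{ss:prelim}, with $\fb_r=\cF_r+\cE_r$ restricted to pairs with equal traces. The bound on $u$ in \eqref{e:energy} and formula \eqref{e:S} remain valid.

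With $\zeta_r$ as in the proof of Proposition~\ref{p:stat}, the pair $(\varphi_r,\zeta_r\varphi_r^0)$ has equal traces. Since $H(r)=r^{(1+\alpha)/2}\le h(r)$,
\[
\fb_r(\varphi_r,\zeta_r\varphi_r^0)\le C/H+C/h\le C/H .
\]
As before, this gives $\langle u_r,g_r\rangle\ge cH$. But now $v_r=u_r$ on $\Gamma$, so \eqref{e:two} yields
\[
\|S_r\|^2=\cE_r(v_r)/r\ge cH^2/(rh)=c .
\]
The uniform boundedness argument in iii), with exponent $0$ in place of $\alpha$, completes the proof.
\end{proof}

\section{Application to optimal boundary control}\label{s:control}

\subsection{The role of the singular estimate}
Singular estimates for semigroups which are not analytic were first exploited by Avalos and Lasiecka \cite{AL}. They underlie a Riccati theory with bounded gains; see \cite{LTr}, and \cite{LTu} for terminal costs. Theorem~\ref{t:main} shows that, among the interfaces of gauge $r^\alpha$ with $0\le\alpha<1$, the damped FSI has a singular estimate in the energy space if and only if $\alpha>0$. In particular that theory is unavailable on the smooth interfaces of \cite{B}, for every value of $a>0$.

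\subsection{Optimal boundary control on a rough interface}
Let $\cR$ and $\cG$ be arbitrary bounded operators from $Y$ into Hilbert spaces. For $0\le t<T$ consider the minimization of
\begin{equation}\label{e:cost}
\int_t^T\big(\|\cR y(s)\|^2+|g(s)|_\Gamma^2\big)\,ds+\|\cG y(T)\|^2
\end{equation}
over $g\in L^2(t,T;U)$, where $y'=\cA y+\cB g$ and $y(t)=y_0$. The choice $\cR=\cG=I$ penalizes the full energy, both along the trajectory and at the final time. We record the standard consequences of \eqref{e:se}.

\begin{corollary}\label{c:lq}
Let $a>0$, and let the gauge of the interface satisfy \eqref{e:dini}. For each $y_0\in Y$, \eqref{e:cost} has a unique optimal pair, with $\hat y\in C([t,T];Y)$ and $\hat g\in C([t,T);U)$. If $P(t)$ is the optimal cost operator, then
\[
\hat g(s)=-\cB^*P(s)\hat y(s),\qquad\|\cB^*P(s)\|_{\cL(Y,U)}\le C(T-s)^{-1/4},\qquad t\le s<T .
\]
\end{corollary}

\begin{proof}
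By Theorem~\ref{t:main}, $\cB^*e^{s\cA^*}$ extends to a family in $\cL(Y,U)$ which is strongly continuous for $s>0$ and has norm $O(s^{-1/4})$ on $(0,T]$. This bound is square integrable. So the input-to-state map is bounded from $L^2(t,T;U)$ to $C([t,T];Y)$. The cost is then continuous and coercive, it has a unique minimizer, and $\sup_s\|\hat y(s)\|\le C\|y_0\|$. The Euler equation is
\[
\hat g(s)=-\int_s^T\cB^*e^{(s'-s)\cA^*}\cR^*\cR\hat y(s')\,ds'-\cB^*e^{(T-s)\cA^*}\cG^*\cG\hat y(T).
\]
By the principle of optimality, the right side with $\cB^*$ omitted is $-P(s)\hat y(s)$. As usual, the gain $\cB^*P(s)$ is defined by this formula. Its bound and the continuity of $\hat g$ can be read off from it.
\end{proof}

\begin{remark}
Assume \eqref{e:dini}, and suppose that every initial state has finite cost on the infinite horizon, with optimal cost operator $P$. Corollary~\ref{c:lq} with $T=1$ and $\cG=P^{1/2}$ then gives $\cB^*P\in\cL(Y,U)$. We have not proved this finite cost condition for rough interfaces; the stability theorem of \cite{AT} assumes smoothness.
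\end{remark}

\end{document}
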